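# Hardness of mean-field prediction for threshold cascades in undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Threshold Model (LTM), an agent adopts an action whenever enough of her neighbors do, and abandons it otherwise. Como, Rossi and Fagnani showed that, on a large random directed network, the fraction of adopters follows a scalar recursion determined by the statistics of degrees, thresholds and initial states. On undirected networks their method requires adoption to be irreversible. We prove that this restriction reflects a computational barrier. Given the statistics of an undirected configuration model and a time $t$, with the degrees and $t$ in unary, it is #P-hard under Turing reductions to tell whether the limiting fraction of adopters at time $t$ is at most $\varepsilon$ or at least $1-\varepsilon$, for any fixed $\varepsilon\in(0,1/2)$. With the degrees in binary, it is also #P-hard to tell whether a cascade ever occurs. Thresholds are constant in time, and no graph is part of the input. The hard instances have unbounded degrees and finely tuned statistics.

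## 1 Introduction

The spread of a convention or a technology often has to be forecast without a map of the underlying network. Mean-field theory makes this possible by replacing the network with its statistics.

A basic test case is Granovetter's Linear Threshold Model [1]. Agent $i$ has a threshold $r_i$ and a state $Z_i(t)\in\{0,1\}$, and

$$Z_i(t+1)=1\iff\text{at least }r_i\text{ neighbors of }i\text{ are in state 1 at time }t.$$

In the progressive variant (PLTM), state 1 is never abandoned. Como, Rossi and Fagnani [2] proved that, on a large directed configuration model, the fraction $z(t)$ of agents in state 1 concentrates around the output of a recursion

$$x(t+1)=\phi(x(t)),\qquad y(t+1)=\psi(x(t)),\tag{1}$$

where $\phi$ and $\psi$ are explicit polynomials. The recursion has since been used to design interventions [3]. On undirected networks, [2] treats only the PLTM and points out that its argument does not cover the LTM.

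The difficulty is that an agent's past returns to her through her neighbors. Exact equations exist [4, 5], but their unknowns are laws of whole trajectories, whose number is exponential in $t$. For irreversible dynamics they reduce to small systems [6, 7, 8]. For reversible dynamics they are compressed numerically, for instance by matrix products [9, 10]. These works leave open whether a better choice of variables would give an analogue of (1) for the undirected LTM. We show that no efficiently computable analogue, even a crude one, is valid for all statistics, unless #P can be solved in polynomial time.

Earlier hardness results for threshold models, such as [11, 12, 13], encode an instance in a graph. Here the wiring is uniformly random and all agents draw their neighbors from the same distribution, so every intended gadget comes with all of its miswired versions. We cancel these by counting modulo a prime $p$. Groups of $p$ sibling subtrees can then be taken identical, and a group that outweighs the link to the parent makes the influence effectively directed. The resulting count sits in remote digits of a probability, and we use the cascade itself to amplify those digits. Interpolation and reduction modulo small primes go back to Valiant [14], and cancellation by symmetries of prime order is standard in modular counting [15]. Our timers are a version of Granovetter's staircase of thresholds.

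The contributions are thus (a) hardness of predicting $z(t)$ within any constant error below $1/2$, for polynomially bounded degrees and times (Theorem 1); and (b) hardness of deciding whether a cascade occurs at all, when exponentially large degrees are allowed (Theorem 2). The problem in (a) is easy in both settings covered by [2] (Proposition 1).

Section 2 describes the large-network limit. Section 3 proves hardness for an auxiliary model in which some agents are clocks. Section 4 replaces the clocks by ordinary agents and proves the two theorems.

**Notational conventions.** An agent is *on* in state 1 and *off* in state 0. We put $\varphi_{k,r}(x)=\mathbb P(\mathrm{Bin}(k,x)\ge r)$ and write TV for total variation distance. Rational numbers are encoded in binary. Hardness always refers to deterministic polynomial-time Turing reductions.

## 2 The Linear Threshold Model and its large-network limit

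A *type* $(k,r,\sigma)$ consists of a degree $k\ge1$, a threshold $0\le r\le k$ and an initial state $\sigma$. The *statistics* $\mathbf u$ are a finitely supported rational probability vector on types. In the undirected configuration model there are $nu_{k,r,\sigma}$ agents of each type, and their half-links are paired uniformly at random. The *weight* of a type is

$$q_{k,r,\sigma}=ku_{k,r,\sigma}/\bar k,$$

where $\bar k$ is the mean degree. We specify statistics by their weights, recovering $\mathbf u$ by normalizing $q/k$.

A *branch* is a random tree whose agents have independent types with law $q$, an agent of degree $k$ having $k-1$ children. Its top agent has one further neighbor, the *parent*, whose states $\pi(0),\pi(1),\dots$ are imposed. The *response* of the branch is the map from $\pi$ to the trajectory of the top. The update rule gives three properties.

- *Monotonicity.* The response is non-decreasing in $\pi$ and in the responses of the children.
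- *Causality.* The state of the top at time $t$ depends on $\pi$ only before time $t$. The response up to time $t+1$ is determined by the type of the top and the responses of its children up to time $t$.
- *Parity.* The states of the top at odd times depend on $\pi$ only at even times, and conversely.

The *field* $x(t)$ is the probability that the top is on at time $t$ under the *zero parent* $\pi\equiv0$. Finally, draw a root with type distributed as $\mathbf u$ and attach to it as many independent branches as its degree. Let $y(t)$ be the probability that this root is on at time $t$.

**Lemma 1.** *For fixed $\mathbf u$ and $t$, $z(t)\to y(t)$ in probability as $n\to\infty$ along admissible sizes.*

*Proof.* Exploring the depth-$t$ neighborhoods of two independent uniform agents reveals boundedly many half-links. With probability $1-O(1/n)$, these neighborhoods can therefore be coupled with two independent copies of the rooted tree. Hence $\mathbb Ez(t)\to y(t)$ and $\mathbb Ez(t)^2\to y(t)^2$. ∎

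**Proposition 1.** *For the directed LTM and the undirected PLTM, the limit of $z(t)$ can be computed within $2^{-b}$ in time polynomial in $t$, $b$, the maximum degree $k_{\max}$ and the encoding length of the statistics.*

*Proof.* In the directed case the limit is the output of (1), where $\phi,\psi$ are explicit convex combinations of the $\varphi_{k,r}$ [2, Theorem 1].

The PLTM is the LTM in which initial adopters have threshold 0 [2, Lemma 2], and its trajectories are non-decreasing. An agent with $r\ge1$ is then off at time $t+1$ exactly when fewer than $r$ of her branches are on at time $t$ under the zero parent. This gives the known recursion (cf. [6, 7])

$$x(t+1)=\sum q_{k,r,\sigma}\varphi_{k-1,r}(x(t)),\qquad y(t+1)=\sum u_{k,r,\sigma}\varphi_{k,r}(x(t)).$$

All these maps are $k_{\max}$-Lipschitz, so it suffices to iterate with $b+O(t\log(2k_{\max}))$ bits. ∎

Theorem 2 in the April 2016 version of [2] has $\varphi_{k,r}$ in the first sum. A network of isolated links shows that the shift to $k-1$ is needed.

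We also use artificial agents without children, called *clocks*. For $\tau\in\{1,2,\dots,\infty\}$, the clock $H_\tau$ is on exactly at times $t\ge\tau$. The *soft* clock $S_\tau$ is off before time $\tau$, is on after time $\tau$, and has state $\pi(\tau-1)$ at time $\tau$. As responses,

$$H_{\tau+1}\le S_\tau\le H_\tau .$$

A *clocked model* is a probability vector of weights on types and clocks. Its branch and field are defined as above.

**Lemma 2.** *Suppose the mean number of children in a clocked model is at most $1/2$. Then a branch has at most two agents on average, and changing the weights by $\delta$ in TV changes the law of the branch by at most $2\delta$ in TV.*

*Proof.* The mean size is at most $\sum_j2^{-j}$. Generate the two branches together, one agent at a time. Until they first disagree, each draw disagrees with probability at most $\delta$. ∎

## 3 Counting with clocked models

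In this section we show that the field of a clocked model is hard to compute with high precision.

### 3.1 Covering by intervals

Let $\mathcal I$ be the set of intervals of $\{0,\dots,R\}$, including the empty one, and let $1\le N\le s$. For a function $\nu$ from $\mathcal I$ to a commutative ring, put

$$\Gamma(\nu)=\sum\nu(I_1)\cdots\nu(I_s),$$

where the sum is over the $s$-tuples of intervals that cover every point at least $N$ times.

**Lemma 3.** *Computing $\Gamma(\nu)$, for nonnegative integer $\nu$ and for $R,s,N$ in unary, is #P-hard.*

*Proof.* Computing the permanent of an $N\times N$ zero-one matrix $U$ is #P-hard [14]. Put $L=2N^2$ and $s=N(2L+1)$. Form a digraph with an arc from row $i$ to column $j$ whenever $U_{ij}=1$. Join a source to each row, and each column to a sink, by internally disjoint paths of $L$ arcs. Number the vertices $0,\dots,R+1$ in topological order, with the source first and the sink last. For each arc $(a,a')$, give the interval $\{a,\dots,a'-1\}$ the weight $Q^{a'-a}$, where $Q=|\mathcal I|^s+1$. All other intervals get weight 0.

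A covering tuple has total length at least $N(R+1)$, with equality exactly when every point is covered $N$ times. The number $n_*$ of these exact tuples is therefore the remainder of $\Gamma(\nu)/Q^{N(R+1)}$ modulo $Q$.

Exact tuples are the orderings of the arcs of an integer flow of value $N$, listed with multiplicity. Every such flow has $s$ arcs. It is determined by its values $n_{ij}$ on the row-column arcs, which sum to $N$. Writing $n_{i\cdot}$ and $n_{\cdot j}$ for the row and column sums,

$$\frac{n_*}{s!}=\sum_{(n_{ij})}\frac1{\prod_{i,j}n_{ij}!\,\prod_i(n_{i\cdot}!)^L\,\prod_j(n_{\cdot j}!)^L}.$$

Each permutation matrix supported on $U$ contributes 1. There are at most $N^{2N}<2^L$ other terms, each at most $2^{-L}$. Hence $\operatorname{per}U=\lfloor n_*/s!\rfloor$. ∎

### 3.2 The field modulo a prime

Put $T=2R+2$ and $M=(R+2)^2$. Let $p>\max\{s,TM^2\}$ be prime and put $D=p^3+1$. Given $\ell\in\{1,\dots,p-1\}$ and $c_1,\dots,c_M\in\{0,\dots,p-1\}$, consider the following clocked model $\mathcal C$, with indeterminates $\alpha,\beta,\zeta$.

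| Agent | Type | Weight |
|---|---|---|
| clock $H_1$ | | $p/D$ |
| clock $H_\tau$, $2\le\tau<T$ | | $1/D$ |
| fuse | $(2,2,1)$ | $\lambda=\ell/D$ |
| echo | $(1,1,0)$ | $p^2/D+\beta$ |
| relay | $(2,1,1)$ | $\theta=p/D^p$ |
| gate $m$, $1\le m\le M$ | $(mp^2+1,\,2,\,0)$ | $c_m\alpha$ |
| long counter | $(sp+p^2+1,\,(s-N+1)p,\,0)$ | $\zeta$ |
| short counter | $(sp+1,\,(s-N+1)p,\,0)$ | $\zeta\beta^{p^2}$ |
| clock $H_\infty$ | | the remainder |

A gate will turn off when its fuses burn out and turn on again when a clock fires, thereby producing an interval. The counters will check that such intervals form a cover. Relays are needed only in Section 4.3.

Cut the branch at depth $T$, which does not affect $x(T)$. The weight of a cut branch is the product of the weights of its agents, so $x(T)\in\mathbb Z[1/D][\alpha,\beta,\zeta]$. We compute its image in

$$\mathcal R=\mathbb F_p[\alpha,\beta,\zeta]/(\alpha^{p^2},\beta^{p^2+1},\zeta^2).$$

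In this ring $D=1$, relays and $H_1$ have weight 0, and echoes have weight $\beta$.

**Lemma 4.** *Let $P$ be a power of $p$, let $\Omega$ be finite, and let $\mu:\Omega\to\mathcal R$. For every symmetric $f:\Omega^P\to\mathcal R$,*

$$\sum_{a_1,\dots,a_P}f(a_1,\dots,a_P)\prod_i\mu(a_i)=\sum_af(a,\dots,a)\,\mu(a)^P.$$

*Proof.* Cyclic shifts preserve the summand, and the orbit of a nonconstant tuple has size divisible by $p$. ∎

We may thus split the children of an agent into *groups* whose sizes are powers of $p$, and assume that all members of a group carry the same subtree. That subtree is counted once, with every weight in it raised to the size of the group. This operation fixes $\mathbb F_p$ and keeps the total weight equal to 1.

Split the children of gate $m$ into $m$ groups of size $p^2$. The gate is on exactly when some group was on one step earlier, whatever its parent does.

The gates that matter will themselves lie in a group of size $p$. Below such a gate the weights are raised to the power $p^3$, which kills all indeterminates. Each of its groups then carries a *string*: $j\ge0$ fuses followed by a clock $H_\tau$ with $\tau\ge2$. A string interrupted by the cut counts as having $j>2R$.

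Call time $2i+1$ *round* $i$. The *off-set* of a branch is the set of rounds in $\{0,\dots,R\}$ in which its top is off under the zero parent. Let $\nu_m$ be the $\mathbb F_p$-valued law of the off-set of gate $m$ when its groups carry independent strings.

**Lemma 5.** *Each $\nu_m$ is supported on $\mathcal I$. Given $\mu:\mathcal I\to\mathbb F_p$ of total mass 0, one can find $\ell,c_1,\dots,c_M$ with $\sum_mc_m\nu_m=\mu$ in time polynomial in $p$.*

*Proof.* Consider a string with $j\ge2$. Its clock is off at times 0 and 1, so its last fuse is off at times 1 and 2. If one of two adjacent fuses is off at time $t$, it is off again at time $t+2$. Hence the last fuse stays off, and the top of the string is off from time $j$ onward.

Suppose the gate has been on in all rounds before $i$. Then the top of a string is off at time $2i$ exactly in the following cases:

- $j=0$ and $\tau>2i$;
- $j=1$, $i\ge1$ and $\tau>2i-1$;
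- $2\le j\le2i$.

Once the gate is off in some round, strings with $j\ge1$ cannot turn it on in the next. It stays off until a string with $j=0$ fires, and is on thereafter. So the off-set is an interval.

This interval starts at $i$ and contains $i'\ge i$ exactly when two conditions hold. First, every string is in one of the three cases, with $\tau>2i'$ in the first case. Second, if $i\ge1$, some string has $j\in\{2i-1,2i\}$.

Let $G(t)$ be the total weight of the clocks with $\tau>t$. In $\mathbb F_p$ we have $G(0)=1-\lambda$ and $G(t)=2-\lambda-t$ for $1\le t<T$. For $i=0$, the event just described has weight $A_{0,i'}^m$, where $A_{0,i'}=G(2i')$. For $i\ge1$ it has weight $A_{i,i'}^m-B_{i,i'}^m$, where

$$\begin{aligned}A_{i,i'}&=G(2i')+\lambda G(2i-1)+(1-\lambda)\sum_{j=2}^{2i}\lambda^j=2-2i'+(2-2i)\lambda-\lambda^{2i+1},\\ B_{i,i'}&=2-2i'+(2-2i)\lambda-\lambda^{2i-1}.\end{aligned}$$

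Note that $B_{1,i'}=A_{0,i'}$.

Regard $0$, $1$, all the $A_{i,i'}$, and the $B_{i,i'}$ with $i\ge2$ as polynomials in $\lambda$ over $\mathbb F_p$. Comparing degrees, linear terms and constant terms shows that they are distinct. There are at most $M$ of them, each of degree less than $T$. Since $p>TM^2$, trying all residues yields an $\ell\ne0$ at which their values are distinct.

Put $C(w)=\sum_mc_mw^m$. The measure $\sum_mc_m\nu_m$ has total mass $C(1)$. It gives mass $C(A_{i,i'})-C(B_{i,i'})$ to the intervals that start at $i$ and contain $i'$, the second term being absent for $i=0$. These masses determine the measure. Prescribe $C=0$ at $0$, at $1$, and at the $B_{i,i'}$ with $i\ge2$. Then prescribe the values $C(A_{i,i'})$, in increasing order of $i$, to match $\mu$. Lagrange interpolation gives $C$. ∎

**Proposition 2.** *Given $\nu:\mathcal I\to\mathbb F_p$ of total mass 1, one can choose $\ell,c_1,\dots,c_M$ in time polynomial in $p$ so that*

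$$\sum_{j<p^2}[\alpha^j\beta^{p^2}\zeta]\,x(T)\equiv1-\Gamma(\nu)\pmod p,$$

*where the brackets denote a coefficient.*

*Proof.* Let $\nu_0$ be the law of the off-set of a branch modulo $p$ at $\alpha=\beta=\zeta=0$. Its top is a clock or a fuse, and a fuse is off in every round under the zero parent. So $\nu_0$ is supported on $\mathcal I$. The choice of $\ell$ in Lemma 5 does not depend on $\mu$, and we apply that lemma with $\mu=\nu-\nu_0$. In particular, $\sum_mc_m=0$ in $\mathbb F_p$.

Work in $\mathcal R$ and expand $x(T)$ according to the top agent. Fuses, echoes and $H_\infty$ are off at time $T$. The other clocks contribute no term in $\zeta$, and by Lemma 4 neither do gates. The coefficient of $\zeta$ is thus

$$Y+\beta^{p^2}Y',$$

where $Y$ and $Y'$ are the weights of being on at time $T$ for a long and a short counter at the top.

Split the children of each counter into $s$ small groups of size $p$ and, for the long counter, one large group of size $p^2$. The subtree of a small group is a chain of fuses ending in a clock, an echo, a gate or the cut. Its weight has degree at most $p$ in $\beta$. As $sp<p^2$, the factor $\beta^{p^2}$ in $Y$ must come entirely from the large group. That group then carries $j\ge0$ fuses followed either by an echo, with coefficient $\lambda^j$, or by $H_\infty$, with coefficient $-\lambda^j$.

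If $j\ge1$, the first fuse is off at time 1 because the counter starts off. Its child is then off at time 2, so the fuse is off at time 3, and so on. This holds for both endings, so by parity the two terms cancel. The term with $j=0$ and $H_\infty$ cancels against $Y'$. What remains is a long counter whose large group consists of echoes, with $\beta=0$ in the small groups.

Once this counter is on at an even time, the echoes keep it on at all later even times, since $p^2$ exceeds its threshold. Until then, by parity, the small groups behave in each round as under the zero parent. The counter is therefore off at time $T$ exactly when at least $N$ small groups are off in every round $0,\dots,R$.

The off-set of a small group has law $\nu_0+\alpha^p\sum_mc_m\nu_m$. Hence

$$[\beta^{p^2}\zeta]\,x(T)=1-\Gamma\big(\nu_0+\alpha^p(\nu-\nu_0)\big).$$

The right side has degree at most $sp<p^2$ in $\alpha$, so nothing is lost in $\mathcal R$. Summing its coefficients proves the claim. ∎

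### 3.3 Recovering the coefficients

Let $k_*=Mp^2+1$, the largest degree in $\mathcal C$, and put

$$W=2p^2+1,\qquad V=k_*^{T+1},\qquad\rho=\frac1{2(Mp+3)V},\qquad\Delta=D^{p(T+1)Wk_*},\qquad X=\frac{\rho^{W^4}}{20\Delta}.$$

From now on we take

$$\alpha=X^{W^3+1},\qquad\beta=X^{W^3+W},\qquad\zeta=X^{W^3+W^2},\qquad b=\lceil W^4\log_2(1/X)\rceil.$$

Then $\mathcal C$ is a probability vector. Both $b$ and the encoding length of $\mathcal C$ are polynomial in $p$, and $b>p$. The weights of gates and counters, together with $\beta$, sum to at most $(Mp+3)X\le\theta^2$.

**Proposition 3.** *The problem in Lemma 3 reduces in polynomial time to approximating $x(T)$ within $2^{-b}$ in models $\mathcal C$. The primes used are polynomially bounded and can be taken larger than any prescribed constant.*

*Proof.* With $X$ regarded as a variable, the substitution turns $x(T)$ into a polynomial $\sum_jf_jX^j$. Monomials of total degree below $W$ go to distinct powers below $W^4$, and all others go to powers at least $W^4$. The coefficients in Proposition 2 are thus among the $f_j$ with $j<W^4$.

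A cut branch contributing to such an $f_j$ has fewer than $W$ gates and counters. Its other agents have at most one child, so each generation has at most $Wk_*$ agents. Hence $\Delta f_j$ is an integer.

Next, replace the coefficients of all weights by their absolute values and set $\alpha=\beta=\zeta=\rho$. The weights then sum to at most $1+1/V$, and a cut branch has at most $V$ agents. Therefore

$$\sum_j|f_j|\rho^j\le(1+1/V)^V<3.$$

Let $\tilde x$ approximate $x(T)$ within $2^{-b}\le X^{W^4}$. For $j<W^4$,

$$\Big|X^{-j}\Big(\tilde x-\sum_{i<j}f_iX^i\Big)-f_j\Big|\le X+3X\rho^{-j-1}\le\frac1{5\Delta}.$$

Rounding recovers these $f_j$ one after another.

Now let $\nu$ be a nonzero integer instance, with total mass $|\nu|$. For $p\nmid|\nu|$, Proposition 2 applied to $\nu/|\nu|$ yields $\Gamma(\nu)$ modulo $p$, because $\Gamma$ is homogeneous. Since $0\le\Gamma(\nu)\le|\nu|^s$, polynomially many primes of polynomial size determine $\Gamma(\nu)$ by the Chinese remainder theorem. ∎

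## 4 Hardness results for the configuration model ensemble

We now obtain $b$ digits of $x(T)$ from coarse predictions for ordinary statistics. We first realize clocks by agents of large degree, called *hubs*. We then show that a sequence of hubs amplifies the error in a guess of the field. Finally, we improve the guesses by bisection.

Throughout, $p$ is large, and $o(1)$ refers to $p\to\infty$, uniformly in the other parameters.

### 4.1 Replacing clocks by hubs

Put

$$E=T+b,\qquad g=\frac1{Db},\qquad K=g^{-5},\qquad\kappa=K^{-3}.$$

Define a *reference model* $\mathcal C^\circ$ by adding to $\mathcal C$, at the expense of $H_\infty$, the clocks $H_T,\dots,H_{E+1}$ with weight $g$ each and the soft clocks $S_{T+1},\dots,S_E$ with weight $\kappa$ each. Its field satisfies $x^\circ(T)=x(T)+g$. The clock $H_\infty$ retains weight $1-o(1)$, and Lemma 2 applies.

Let $v(0)=\lambda$. For $t\ge1$, let $v(t)$ be the weight of the clocks of $\mathcal C^\circ$ that are on at time $t$ under the zero parent. For $0\le t\le E$, these explicit numbers satisfy

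$$v(t+1)\ge v(t)+g,\qquad 0\le x^\circ(t)-v(t)\le2\theta\le K^{-4}.\tag{2}$$

Fix $t_0\in\{T,\dots,E-1\}$ and rational guesses $\hat x(t)$, for $T\le t\le E$, within $K^{-4}$ of $x^\circ(t)$. Put

$$K_t=\begin{cases}K&T\le t<t_0,\\K^4&t_0\le t<E,\\K^9&t=E,\end{cases}\qquad r_t=\lfloor(K_t+1)\hat x(t)\rfloor+1,\qquad\omega_t(x)=\mathbb P(\mathrm{Bin}(K_t,x)=r_t-1).$$

Let $\Sigma_t(x)$ be the law giving mass $\varphi_{K_t,r_t}(x)$ to $H_{t+1}$, mass $\omega_t(x)$ to $S_{t+1}$, and the rest to $H_{t+2}$.

The *test statistics* keep the ordinary types of $\mathcal C^\circ$ and replace its clocks by the following hubs, all initially off.

- For $T\le t<E$, *sensor* $t$ has $K_t$ children, threshold $r_t$ and weight $w_t=\kappa/\omega_t(\hat x(t))$.
- For $1\le\tau\le E+1$, *timer* $\tau$ has $K$ children. Its threshold is 0 if $\tau=1$ and $\lceil K(v(\tau-1)-g/2)\rceil$ otherwise. Its weight is that of $H_\tau$, less the mass given to $H_\tau$ by $\sum_{t<E}w_t\Sigma_t(\hat x(t))$.
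- The *detector* has $K_E$ children, threshold $r_E$ and the weight of $H_\infty$.

The value $r_t-1$ is a mode of $\mathrm{Bin}(K_t,\hat x(t))$, so Chebyshev's inequality gives $\omega_t(\hat x(t))\ge1/(4\sqrt{K_t})$. Thus

$$w_t\le4\kappa\sqrt{K_t}\le4/K.\tag{3}$$

As $8/K<g$, the timers have positive weights. All weights sum to 1, and all degrees are polynomial in $p$.

Define a clocked model $\mathcal C'$, with field $x'$, by replacing timer $\tau$ with $H_\tau$, sensor $t$ with $\Sigma_t(x'(t))$, and the detector with $\Sigma_E(x'(E))$. This is a definition by induction on $t$, since the clocks in $\Sigma_t$ are off through time $t$. Among the clocks at a time $t\le E$, only those of sensor $t-1$ can contribute differently in $\mathcal C'$ and $\mathcal C^\circ$. Hence

$$|x'(t)-v(t)|\le K^{-4}+4/K\le g/10,\qquad0\le t\le E.\tag{4}$$

**Lemma 6.** *The test statistics have $y(0)=o(1)$. If $x'(E)-\hat x(E)\ge K^{-4}/8$, then $y(E+2)=1-o(1)$. If $x'(E)-\hat x(E)\le-K^{-4}/8$, then $y(E+2)=o(1)$.*

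*Proof.* Consider a hub whose children carry independent branches of $\mathcal C'$. Let $J(t)$ count the children that are on at time $t$ under the zero parent. By (4) and Hoeffding's inequality, the corresponding fraction is within $g/5$ of $v(t)$ for all $t\le E$, except with probability at most

$$\epsilon_0=2(E+1)e^{-Kg^2/50}.$$

Assume this event. While the hub has always been off, its actual number of children that are on equals $J(t)$. Afterwards that number is at least $J(t)$, by monotonicity.

By (2), timer $\tau$ therefore responds as $H_\tau$ up to time $E+1$. Likewise, sensor $t$ is off through time $t$ and on from time $t+2$. At time $t+1$ it is on exactly when $J(t)+\pi(t)\ge r_t$. Since $J(t)\sim\mathrm{Bin}(K_t,x'(t))$, this rule defines a clock with law $\Sigma_t(x'(t))$. The same holds for the detector, with $t=E$.

Let $d_t$ be the TV distance between the laws of the response up to time $t$ under the test statistics and under $\mathcal C'$. By causality, $d_0=0$ and $d_{t+1}\le K^9d_t+\epsilon_0$ for $t\le E$. Since $Kg^2=(Db)^3$ and $E\le2b$,

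$$d_{E+1}\le(E+1)K^{9(E+1)}\epsilon_0=o(1).$$

The detector has weight $1-o(1)$, and the fraction of its children that are on has standard deviation at most $K^{-9/2}$. So, with probability $1-o(1)$, the top of a branch is on at time $E+1$ in the first case and off in the second, whatever its parent does.

Finally, $q/k\ge p^2/D$ for echoes, while the sum of $q/k$ over all other types is at most $2p/D$. The root is thus an echo with probability $1-o(1)$. An echo starts off and copies its only neighbor. ∎

### 4.2 Amplification

Sensors before $t_0$ damp errors, and sensors from $t_0$ onward magnify them. Both kinds supply the same weight $\kappa$ of soft clocks when the guesses are correct. This is why all tests measure the same reference model.

**Lemma 7.** *Suppose $0<\eta_T\le\dots\le\eta_E=K^{-4}$, $\eta_{t+1}\le2\eta_t$, and $|x^\circ(t)-\hat x(t)|\le\eta_t$ for all $t$. If $x^\circ(t_0)-\hat x(t_0)\ge\eta_{t_0}/4$, then $y(E+2)=1-o(1)$. If $x^\circ(t_0)-\hat x(t_0)\le-\eta_{t_0}/4$, then $y(E+2)=o(1)$.*

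*Proof.* Put $\delta(t)=x'(t)-\hat x(t)$. Up to time $E$, the model $\mathcal C'$ is obtained from $\mathcal C^\circ$ by replacing $w_t\Sigma_t(\hat x(t))$ with $w_t\Sigma_t(x'(t))$ for $T\le t<E$. Let $x''$ be the field when only the replacements with $t<t_0$ are made. Then $x''(t)=x'(t)$ for $t\le t_0$.

Let $\delta_*=\max_{T\le t<t_0}|\delta(t)|$, with $\delta_*=0$ if $t_0=T$. By coupling the binomial variables and using (3), each of these early replacements moves the weights by at most $w_tK\delta_*\le4K^{-3/2}\delta_*$ in TV. Lemma 2 gives

$$|x''(t)-x^\circ(t)|\le8bK^{-3/2}\delta_*\le\delta_*/100.$$

In particular $\delta_*\le\eta_{t_0}+\delta_*/100$, and so

$$|x''(t)-x^\circ(t)|\le\eta_{t_0}/50,\qquad t\le E.\tag{5}$$

Now let $t_0\le t<E$ and $|x-\hat x(t)|\le K^{-4}$. Then $1/D\le x\le1/2$, and

$$\left|\frac{\omega_t'(x)}{\omega_t(x)}\right|=\frac{|r_t-1-K_tx|}{x(1-x)}\le4D.$$

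Hence $\omega_t(x)\ge\omega_t(\hat x(t))/2$, and

$$w_t\varphi_{K_t,r_t}'(x)=w_t\,\frac{K_t-r_t+1}{1-x}\,\omega_t(x)\ge\frac{\kappa K^4}4=\frac K4.\tag{6}$$

In the first case of the lemma, we show by induction that $\delta(t)\ge\eta_t/8$ for $t_0\le t\le E$. For $t=t_0$ this follows from (5). Suppose it holds through some $t<E$. The replacements at times $t_0,\dots,t$ then move weight only toward larger clocks, and later replacements do not affect time $t+1$. By monotonicity, no branch that was on at time $t+1$ is turned off. The branches consisting of a single clock of sensor $t$ that is raised to $H_{t+1}$ are turned on. Thus, by (6),

$$x'(t+1)-x''(t+1)\ge w_t\big[\varphi_{K_t,r_t}(x'(t))-\varphi_{K_t,r_t}(\hat x(t))\big]\ge K\eta_t/32.$$

Together with (5), this gives

$$\delta(t+1)\ge K\eta_t/32-\eta_{t+1}-\eta_{t_0}/50\ge\eta_{t+1}/8.$$

So $\delta(E)\ge K^{-4}/8$, and Lemma 6 applies. The second case follows by reversing the signs. ∎

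Proposition 3 and Lemma 7 together give the main result.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. The following problem is #P-hard. The input consists of undirected statistics $\mathbf u$ with $y(0)\le\varepsilon$ and a time $t$, with the degrees and $t$ in unary. The output must be "high" if $y(t)\ge1-\varepsilon$ and "low" if $y(t)\le\varepsilon$; otherwise either answer is allowed.*

*Proof.* Take $p$ so large that the $o(1)$ terms above are at most $\varepsilon$. By Proposition 3, it suffices to compute $x^\circ(T)$ within $2^{-b}$. We proceed in stages $j=0,\dots,b-1$. Stage $j$ starts from guesses with errors at most

$$\eta_t=K^{-4}\min\{1,2^{t-T-j}\},\qquad T\le t\le E.$$

For $j=0$ we take $\hat x=v$, by (2).

For each $t_0\in\{T,\dots,E-1\}$, submit the test statistics with time $E+2$. By Lemma 7, the answer "high" implies $x^\circ(t_0)>\hat x(t_0)-\eta_{t_0}/4$, and "low" implies $x^\circ(t_0)<\hat x(t_0)+\eta_{t_0}/4$. Either answer confines $x^\circ(t_0)$ to an interval of length $5\eta_{t_0}/4$. Move the guess to its midpoint and test again. The interval now has length at most $7\eta_{t_0}/8$, so its midpoint has error below $\eta_{t_0}/2$.

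This provides the guesses for the next stage; the guess at time $E$ never needs improvement. After $b$ stages the error at time $T$ is at most $2^{-b}$. We have made $2b^2$ queries, each constructible in time polynomial in $p$. ∎

To see what this means for recursions, suppose that each $\mathbf u$ is assigned an initial state, an update map and an output map on a cube of polynomial dimension. Suppose these can be evaluated to any number of bits in polynomial time, with Lipschitz constants at most $2^{\mathrm{poly}}$. The output at time $t$ can then be computed as in Proposition 1. Unless #P can be solved in polynomial time, Theorem 1 shows that for every $\varepsilon>0$ this output misses $y(t)$ by more than $1/2-\varepsilon$ for some $\mathbf u$ and $t$.

### 4.3 Extension: whether a cascade occurs

Theorem 1 concerns a specified time. With larger hubs, the two alternatives can be made permanent. The relays serve to make the field of $\mathcal C$ peak at time $T$.

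**Lemma 8.** *For large $p$, the field of $\mathcal C$ satisfies $x(t)\le x(T)$ for all $t\ge0$.*

*Proof.* Let $\bar v=v(T-1)$ be the total weight of the finite clocks of $\mathcal C$. For $t\le T-2$ we have $x(t)\le\bar v-1/D+2\theta<x(T)$.

Let $\chi(t)$ be the probability that a relay is on at time $t$ under the zero parent, when its subtree is generated with $\theta=X=0$. By Lemma 2,

$$|x(t)-\bar v-\theta\chi(t)|\le5\theta^2,\qquad t\ge T-1.$$

Such a relay copies its child. If the child is a finite clock, the relay is on at all times $t\ge T$. If the child is an echo, the relay is on exactly at even times. Hence $\chi(t)\le\chi(T)-p^2/D+\lambda$ for odd $t$.

If the child is a fuse, a relay that is off at time $t$ is off at time $t+2$. Above a chain of exactly $T$ fuses followed by $H_\infty$, it is on at time $T$ and off at time $T+2$. That chain has probability at least $D^{-T}/2$. Hence $\chi(t)\le\chi(T)-D^{-T}/2$ for even $t>T$. Both gaps exceed $10\theta$. ∎

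**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Given undirected statistics with $y(0)\le\varepsilon$, with degrees and thresholds in binary, and given a time $t_1$ in unary, it is #P-hard to distinguish between*

1. *$y(t)\le\varepsilon$ for all $t\ge0$;*
2. *$y(t)\ge1-\varepsilon$ for all $t\ge t_1$.*

*Proof.* Put $\gamma=2^{-b-2}$, $L=10k_*^2(b+2)$ and $\bar K=p^{L+1}\gamma^{-10}$. The integer $\bar K$ has polynomially many digits. Given a guess $\hat x\in[\bar v,\bar v+2\theta]$, replace the clocks of $\mathcal C$ by hubs with $\bar K$ children, all initially off. The timer replacing $H_1$ has threshold 0. The timer replacing $H_\tau$, for $2\le\tau<T$, has threshold $\lceil\bar K(v(\tau-1)-1/(2D))\rceil$. The detector replacing $H_\infty$ has threshold $\lceil\bar K\hat x\rceil$.

As before, with probability $1-o(1)$ the root is an echo whose neighbor is a detector. It therefore suffices to follow the detectors.

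The *cluster* of a branch is obtained by stopping at hubs and turning them back into their clocks. It is distributed as a branch of $\mathcal C$. Hoeffding's inequality, applied to its exploration, shows that it has more than $L$ agents with probability at most $e^{-L/(2k_*^2)}\le\gamma^5$. There are at most $p^{L+1}$ clusters with at most $L$ agents. By Cauchy–Schwarz, the empirical law of $\bar K$ independent clusters is therefore at expected TV distance at most

$$\gamma^5+\sqrt{p^{L+1}/\bar K}=2\gamma^5$$

from their true law. The distance exceeds $\gamma/4$ with probability at most $8\gamma^4$.

Suppose first that $x(T)\le\hat x-\gamma$. Let $e_t$ be the largest probability, over the kinds of hub, that the response of a hub up to time $t$ differs from that of its clock. We claim that $e_t\le\gamma/100$ for every $t$. Clearly $e_0=0$.

Assume the claim at time $t$. A cluster contains at most two hubs on average, and given the cluster their subtrees have their unconditioned laws. So a branch responds differently from its cluster up to time $t$ with probability at most $\gamma/50$. By Chebyshev's inequality, this happens for more than $\gamma\bar K/4$ children of a given hub with probability at most $7\gamma^8$.

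Outside these two exceptional events, at every time $t'\le t$ the fraction of children that are on under the zero parent is within $\gamma/2$ of $x(t')$. Timers then follow their clocks up to time $t+1$, as in Lemma 6. Detectors stay off, by Lemma 8. Thus $e_{t+1}\le8\gamma^4+7\gamma^8\le\gamma/100$. This proves the claim, and alternative 1 holds for large $p$.

Suppose next that $x(T)\ge\hat x+\gamma$. Take a detector and force all detectors below it to stay off. The same induction applies to its subtrees. It shows that, with probability $1-o(1)$, this detector is on at time $T+1$ whatever its parent does. By monotonicity, this remains true without the forcing.

The field of the actual statistics at time $T+1$ is then at least $1/2$, while the detector threshold is below $\bar K/10$. So detectors are on at time $T+2$ with probability $1-e^{-\Omega(\bar K)}$, whatever their parents do. By induction, the same bound holds at every later time. Alternative 2 follows with $t_1=T+2$.

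An answer "2" thus implies $x(T)>\hat x-\gamma$, and an answer "1" implies $x(T)<\hat x+\gamma$. Bisection determines $x(T)$ within $2^{-b}$, and Proposition 3 completes the proof. ∎

## 5 Conclusion

For degrees and times in unary, the large-network limit of threshold dynamics is computable in polynomial time if the links are directed or if adoption is irreversible. When neither holds, it is #P-hard to approximate within any constant error below $1/2$. Among these four cases, the one excluded in [2] is exactly the hard one. With degrees in binary, even the occurrence of a cascade is hard to decide.

These are worst-case results. They use a growing number of types, growing degrees, and statistics tuned to exponential precision, so they do not rule out good approximations for typical statistics. We leave open whether prediction is hard at bounded degree, and whether Theorem 2 holds with degrees in unary.
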